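# The Big Data Newsvendor: Exact Constants for the Out-of-Sample Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the newsvendor who fits a linear ordering rule to $n$ observations of $p$ features by minimizing the in-sample cost. Demand lies in $[0,\bar D]$, orders are truncated to this range, and the unit backordering and holding costs are $b$ and $h$. The distribution of the features, and their relation to demand, are arbitrary. We prove a finite-sample generalization bound whose leading coefficients, in both the dimension and the confidence level, are best possible. Throughout the regime $p=o(n)$, the worst-case expected amount by which the in-sample cost understates the true cost is
$$(1+o(1))\,\bar D\sqrt{\frac{bh\,p}{2\pi n}}.$$
When also $p\to\infty$, the same expression is the algorithm's worst-case expected regret.

*Key words:* newsvendor, empirical risk minimization, generalization bound, exact constant, quantile regression

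## 1. Introduction

A newsvendor who observes features before ordering can learn a linear ordering rule by solving a linear program. The optimal value of that program tends to understate the future cost, because the same data are used to choose the rule and to evaluate it. This paper determines how large the understatement can be.

Rudin and Vahn (2015), in work later published as Ban and Rudin (2019), introduced this algorithm under the name (NV-ML1). Their Theorem 1 bounds the difference between true and in-sample cost, with probability $1-\delta$, by a quantity of order
$$\frac{(b\vee h)^2}{b\wedge h}\,\bar D\,p\sqrt{\frac{\ln(2/\delta)}{n}}.\tag{1}$$
This bound vanishes only if $p^2=o(n)$, and it deteriorates as the costs become asymmetric.

General learning theory does better. For truncated linear rules, pseudo-dimension bounds give the order $(b\vee h)\bar D\sqrt{(p+\ln(1/\delta))/n}$; see Xie et al. (2024) for such methods in inventory control. Relative deviation bounds (Li et al. 2001) replace $b\vee h$ by $\sqrt{bh}$ in the leading term, at the price of a logarithm. In classification, empirical risk minimization must sometimes pay such a logarithm (Hanneke et al. 2024), and Mathiasen et al. (2026) remove it with a different, improper learner. None of these bounds identifies the leading constant. Faster rates, of order $p/n$ up to logarithms, require a linear demand model and regularity of the noise and the features (Zhao et al. 2024, Yuan and Wang 2026).

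Exact worst-case results are known in other settings. Without features, the literature begun by Levi et al. (2007) and surveyed by Chen and Ma (2024) includes the exact relative regret of the sample quantile (Besbes and Mouchtaki 2023). Besbes et al. (2023) treat policies that weight past demands by the similarity of their contexts. For classification, Kontorovich and Pinelis (2019) obtain an exact lower bound with constant $0.16997\ldots$. We know of no earlier exact constant for (NV-ML1), or equivalently for linear quantile regression, under arbitrary feature distributions.

### Summary of Contributions

In Sec. 2, we state the model and the algorithm.

In Sec. 3, we replace (1) by a bound with leading term
$$\bar D\sqrt{\frac{bh}{n}}\left(\sqrt{\frac{p}{2\pi}}+\frac{b\vee h}{b+h}\sqrt{2\ln\frac4\delta}\right),$$
and show that neither coefficient can be reduced. We also determine the asymptotic worst-case regret of the algorithm for $1\ll p\ll n$.

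Appendix A contains the proofs. Appendix B shows why they cannot rest on uniform stability, and why orders must be truncated.

## 2. The Newsvendor with Feature Data

### 2.1. The Model

The feature vector $x\in\mathbb R^p$ has first coordinate $1$, and the demand $D$ lies in $[0,\bar D]$. Let $\mathcal P_p$ be the set of all distributions of such pairs. In particular, $x$ need not have any moments.

For $b,h>0$, put $\rho(t)=bt^++h(-t)^+$. Given an iid sample $(x_i,d_i)_{i\le n}$, the true and in-sample costs of a rule $q$ are
$$R_{true}(q)=\mathbb E\,\rho(D-q(x)),\qquad \hat R(q)=\frac1n\sum_{i=1}^n\rho(d_i-q(x_i)).$$

### 2.2. The Algorithm

Let $\mathcal Q=\{x\mapsto x'\beta:\beta\in\mathbb R^p\}$. The algorithm returns any measurable selection
$$\hat q\in\arg\min_{q\in\mathcal Q}\hat R(q).\tag{NV-ML1}$$
The order placed is $[\hat q](x)$, the point of $[0,\bar D]$ nearest to $\hat q(x)$. Truncation never increases the cost. Its in-sample saving is the *overshoot*
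$$\hat O=\hat R(\hat q)-\hat R([\hat q])\ge0.$$
The overshoot is observable, and it is zero whenever the $n$ fitted orders lie in $[0,\bar D]$. The analysis of Rudin and Vahn (2015) takes decision rules to have values in $[0,\bar D]$. In that case $[\hat q]=\hat q$ and $\hat O=0$.

## 3. Sharp Bounds on the Out-of-Sample Cost

Throughout, $C$ denotes a universal constant whose value may change between occurrences. Our remainder terms involve
$$\omega_n(H)=\left(\frac Hn\ln^3\Big(e+\frac nH\Big)\right)^{3/5},$$
which is $o(\sqrt{H/n})$ as $H/n\to0$. All proofs are in Appendix A.

**Theorem 1 (Generalization Bound for (NV-ML1)).** *For all $n,p,b,h$, every distribution in $\mathcal P_p$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\big|R_{true}([\hat q])-\hat R([\hat q])\big|\le\max\{B_\delta,\hat O\},$$
*where*
$$B_\delta=\bar D\sqrt{\frac{bh}{n}}\left(\sqrt{\frac{p}{2\pi}}+\frac{b\vee h}{b+h}\sqrt{2\ln\frac4\delta}\right)+C(b+h)\bar D\,\omega_n\Big(p+\ln\frac4\delta\Big).$$
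*On the same event, $R_{true}([\hat q])\le\hat R(\hat q)+B_\delta$.*

When $\hat q$ takes values in $[0,\bar D]$, the theorem replaces (1) by $B_\delta$. In general, its last assertion says that the value of the linear program plus $B_\delta$ is an upper confidence bound on the true cost. The dimension and the confidence level enter additively, and the leading term shrinks as the cheaper unit cost tends to zero.

**Theorem 2 (Comparison of (NV-ML1) with the Best Linear Rule).** *For all $n,p,b,h$ and every distribution in $\mathcal P_p$,*
$$\mathbb E R_{true}([\hat q])-\inf_{q\in\mathcal Q}R_{true}(q)\le\mathbb E\big[R_{true}([\hat q])-\hat R(\hat q)\big]\le\bar D\sqrt{\frac{bh\,p}{2\pi n}}+C(b+h)\bar D\,\omega_n(p).$$

We call the left side the *regret* and the middle term the *optimism*. If the conditional $b/(b+h)$ quantile of demand is linear in $x$, the regret compares the algorithm with the true optimal decision.

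**Theorem 3 (Exactness of the Constants).** *Fix $b,h,\bar D$, and let $n\to\infty$ with $p=o(n)$.*

*(a) The supremum of the optimism over $\mathcal P_p$ is $(1+o(1))\bar D\sqrt{bhp/(2\pi n)}$.*

*(b) If also $p\to\infty$, the same holds for the regret, even if the supremum is restricted to distributions under which $D$ is independent of $x$.*

*Moreover, Theorem 1 becomes false if either coefficient $1/\sqrt{2\pi}$ or $(b\vee h)/(b+h)$ is reduced, even if the other coefficient and $C$ are increased.*

The worst case in (a) is a categorical feature with $p$ equally likely values. Thus correlation, heavy tails and misspecification cannot make the leading term larger than it is for $p$ separate newsvendors. The worst case in (b) consists of features that are pure noise.

For comparison with other algorithms, we record a standard testing bound. It adapts the bound of Kontorovich and Pinelis (2019) to asymmetric costs, and we claim no novelty for it. Here $\Phi$ is the standard normal distribution function.

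**Proposition 1 (Lower Bound for All Algorithms).** *For fixed $b,h,\bar D$ and $p=o(n)$, every algorithm has worst-case regret at least $(c_*-o(1))\bar D\sqrt{bhp/n}$, where $c_*=\max_{z>0}z\Phi(-z)=0.16997\ldots$.*

Hence no algorithm improves on the worst-case regret of (NV-ML1) by an asymptotic factor greater than $2.35$.

The proof of the upper bounds has two parts. Among rules of moderate size that nearly minimize the cost, the cost is close to linear, and a projection argument gives the constant $1/\sqrt{2\pi}$. With arbitrary features, however, rare observations can move $\hat q$ a long way. We therefore find a region of feature space, with probability near one, on which $\hat q$ is of moderate size. The region reveals only $o(p)$ nats about the sample, so choosing it does not affect the constant.

## 4. Conclusion

We have determined the worst-case optimism of (NV-ML1) to first order for all $p=o(n)$, and its worst-case regret for $1\ll p\ll n$.

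The remainder has not been optimized, and we do not compute $C$. The leading term of Theorem 2 dominates when $bh/(b+h)^2\gg(p/n)^{1/5}$, up to logarithms. Outside that range, classical bounds may be smaller. We leave open the sharp two-sided bound when the overshoot is large, and the exact minimax constant over all algorithms.

## Appendix A: Proofs of the Results in Sec. 3

### A.1. Preliminaries

By scaling, assume $b+h=1$ and $\bar D=1$, and put
$$\kappa=bh,\qquad \mu=\sqrt{\frac{\kappa p}{2\pi n}}.$$
In A.1–A.4 we subtract $1/2$ from demands and orders. The intercept absorbs this shift, and now $|d|\le1/2$.

Write $z=(x,d)$, and let $Pf$ and $P_nf$ denote population and sample means. Let $c_\beta$ be the truncation of $x'\beta$ to $[-1/2,1/2]$, and define
$$o_\beta=x'\beta-c_\beta,\qquad \ell_\beta=\rho(d-x'\beta),\qquad \bar\ell_\beta=\rho(d-c_\beta),\qquad w_\beta=\rho(-o_\beta).$$
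Then $\ell_\beta=\bar\ell_\beta+w_\beta$ and $0\le\bar\ell_\beta\le b\vee h$. For the fitted vector $\hat\beta$ we have $\hat O=P_nw_{\hat\beta}$, and the quantity to be bounded is
$$\Gamma=(P-P_n)\bar\ell_{\hat\beta}.$$
The constant order $b-1/2$ costs at most $\kappa$ at every demand, so $P_n\ell_{\hat\beta}\le\kappa$. Also $\rho(t)\ge\kappa|t|$.

Set
$$H=p+\ln(4/\delta),\quad L=\ln(e+n/H),\quad \varepsilon=(HL^3/n)^{1/5},\quad \alpha=HL/n=\varepsilon^5/L^2.$$
Thus $H\ge2$ and $\omega_n(H)=\varepsilon^3$. Since $|\Gamma|\le1$, we may assume that $\varepsilon$ is below any given universal constant. We have
$$e^{-L}\le H/n=\varepsilon^5/L^3,$$
so $L\ge5\ln(1/\varepsilon)$ is large. An event is *negligible* if its probability is at most $Ce^{-HL}$.

Besides the Hoeffding, Bernstein and bounded differences inequalities, we use three published results.

- **Relative deviations** (Boucheron et al. 2005, Theorem 5.1, with Sauer's lemma). For a class of indicator functions of VC dimension at most $V$, with probability at least $1-e^{-t}$, every member satisfies
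$$|(P-P_n)f|\le C\big(\sqrt{a\,(Pf\wedge P_nf)}+a\big),\qquad a=\frac{V\ln(e+n/V)+t}{n}.$$
- **Mean central limit theorem** (a consequence of the $L^1$ Berry–Esseen bound; see Goldstein 2010). If $S$ is a sum of independent centered variables bounded in absolute value by $a$, then
$$\Big|\mathbb E|S|-\sqrt{2\operatorname{Var}(S)/\pi}\Big|\le Ca.\tag{2}$$
- **Bousquet's inequality** (Bousquet 2002). Let $Z=\sup_f\sum_{i\le m}f(z_i)$ for iid $z_i$ and a countable class of centered functions with $|f|\le1$ and variances at most $\sigma^2$. With probability at least $1-e^{-t}$,
$$Z\le\mathbb EZ+\sqrt{2t(m\sigma^2+2\mathbb EZ)}+t/3.\tag{3}$$

Our processes are continuous in $\beta$, so their suprema can be taken over countable sets.

**Lemma 1 (A First Uniform Bound).** *Fix a measurable set $E$. Outside a negligible event, for all $\beta$ and all $f\in\{\bar\ell_\beta1_E,\ 1_E,\ 1(|x'\beta|>1)\}$,*
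$$|(P-P_n)f|\le C\big(\sqrt{\alpha\,(Pf\wedge P_nf)}+\alpha\big).$$
*This holds for every distribution and every sample size between $n/2$ and $n$.*

*Proof.* We have
$$\bar\ell_\beta=\int_{-1/2}^{1/2}\big[b\,1(x'\beta\le t<d)+h\,1(d\le t<x'\beta)\big]\,dt.$$
The sets involved, also after intersection with $E$, form classes of VC dimension at most $Cp$. Apply the relative deviation bound with $t=HL$, noting that $p\ln(e+n/p)\le HL$. Then integrate, using the concavity of $(u,v)\mapsto\sqrt{u\wedge v}$. ∎

If $\kappa\le\varepsilon$, Lemma 1 gives $|\Gamma|\le C\varepsilon^3$ outside a negligible event, which suffices for both upper bounds. **From now on assume $\kappa>\varepsilon$**, and put $\tau=\kappa\varepsilon^2/16$. On the event of Lemma 1,
$$Pf\wedge P_nf\le4\kappa\quad\Longrightarrow\quad|(P-P_n)f|\le C\kappa\varepsilon^2/L\le\tau.\tag{4}$$

### A.2. A Region on Which the Rule Is Moderate

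Call a measurable set $A\subset\mathbb R^p$ *admissible* if it is bounded and $P(x\notin A)\le3\varepsilon$. Define
$$\|\beta\|_A=\inf\{s>0:P\exp(|x'\beta|1_A/s)\le2\},\qquad K=3L/\varepsilon.$$
This is the exponential Orlicz norm of $x'\beta\,1_A$, and so it is a seminorm in $\beta$.

The next lemma combines two known ideas: estimating leverage scores from a subsample (Cohen et al. 2015), and the Gaussian shift proof of the dual Sudakov inequality (Ledoux and Talagrand 1991, Ch. 3).

**Lemma 2 (Random Region).** *There are a random set $A$, whose law does not depend on $\beta$, and a number $\iota\le C\varepsilon pL$ with the following property. For every $\beta$ with $P(|x'\beta|>1)\le\varepsilon^2$,*
$$\Pr\{A\text{ is admissible and }\|\beta\|_A\le K\}\ge e^{-\iota}.$$

*Proof.* Draw $\lceil\log_2(1/\varepsilon)\rceil$ independent blocks, each of $k=\lceil4p/\varepsilon\rceil$ independent feature vectors $\tilde x_i$. Their total number is $N\le CpL/\varepsilon$. Let
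$$M=\sum_i\tilde x_i\tilde x_i',\qquad V=\{x:xx'\preceq M\}.$$
Given $M$, draw $\xi\sim\mathcal N(0,\varepsilon^{-2}M^\dagger)$, where $\dagger$ denotes the pseudoinverse. Set
$$A=\{x\in V:|x'\xi|\le1+L/\varepsilon\}.$$
Fix $\beta$ as in the statement and put $B=\{|x'\beta|\le1\}$. We impose three events in turn.

First, all the $\tilde x_i$ lie in $B$ with probability at least $(1-\varepsilon^2)^N$. Conditional on this event they are iid from $P(\cdot\mid B)$, and $\beta'M\beta\le N$.

Second, consider $k+1$ vectors $y_j$ and $M_1=\sum_jy_jy_j'$. The relation $y_jy_j'\preceq M_1-y_jy_j'$ fails exactly when $y_j'M_1^\dagger y_j>1/2$. These numbers sum to at most $p$, so the relation fails for at most $2p$ indices. By exchangeability, the ellipsoid built from one block misses an expected $P(\cdot\mid B)$-mass of at most $2p/(k+1)\le\varepsilon/2$. The set $V$ contains the ellipsoid of every block. Markov's inequality and independence of the blocks therefore give $P(V^c\mid B)\le\varepsilon$ with conditional probability at least $1-\varepsilon$.

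Third, for $x\in V$ the variable $\varepsilon x'\xi$ is centered normal with variance at most one, so $\mathbb Ee^{\varepsilon|x'\xi|}\le4$. Hence the symmetric set
$$\mathcal E=\{\zeta:P\exp(\varepsilon|x'\zeta|1_V)\le4/\varepsilon\}$$
contains $\xi$ with probability at least $1-\varepsilon$. Let $\beta_0$ be the projection of $\beta$ onto the range of $M$, so that $x'\beta_0=x'\beta$ on $V$. Averaging the Gaussian density ratio over $\zeta$ and $-\zeta$, and using $\cosh\ge1$, gives
$$\Pr(\xi-\beta_0\in\mathcal E)\ge e^{-\varepsilon^2\beta'M\beta/2}\Pr(\xi\in\mathcal E)\ge e^{-\varepsilon^2N/2}(1-\varepsilon).$$

The three events hold together with probability at least $e^{-C\varepsilon pL}$. Suppose they do, and write $\zeta=\xi-\beta_0$. By Markov's inequality,
$$P(x\in V,\ |x'\zeta|>L/\varepsilon)\le4e^{-L}/\varepsilon\le\varepsilon.$$
Every other point of $B\cap V$ belongs to $A$. Thus $P(A^c)\le\varepsilon^2+2\varepsilon$, and $A$ is admissible.

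By Jensen's inequality, $P\exp(\varepsilon|x'\zeta|1_V/L)\le(4/\varepsilon)^{1/L}\le2$. On $A$ we have $|x'\beta|\le1+L/\varepsilon+|x'\zeta|$. Therefore
$$\|\beta\|_A\le\frac{1+L/\varepsilon}{\ln2}+\frac L\varepsilon\le K.\qquad∎$$

### A.3. Analysis for a Fixed Region

Fix an admissible $A$. Condition on the index set $I=\{i:x_i\in A\}$ and on the observations outside $I$. The event $m:=|I|<n/2$ is negligible by Hoeffding's inequality, so suppose $m\ge n/2$. The observations in $I$ are conditionally iid from $P_A=P(\cdot\mid x\in A)$. Define the measures
$$\nu=\frac mnP_A,\qquad \nu_n=\frac1n\sum_{i\in I}\delta_{z_i},\qquad Q=\nu+\frac1n\sum_{i\notin I}\delta_{z_i}.$$
Under the conditioning, $Q$ is a fixed probability measure with bounded support, and $Q-P_n=\nu-\nu_n$. Also,
$$\|\beta\|_A\le s\quad\Longrightarrow\quad P_Ae^{|x'\beta|/s}\le3\ \text{ and }\ P_A|x'\beta|\le s\ln3.\tag{5}$$

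**Lemma 3 (Uniform Bound for Moderate Rules).** *Let $g(z,t)\ge0$ be $1$-Lipschitz in $t$ with $g(z,0)\le1$, and write $g_\beta=g(z,x'\beta)$. Outside a conditionally negligible event, all $\beta$ with $\|\beta\|_A\le3K$ satisfy*
$$|(\nu-\nu_n)g_\beta|\le C\big(\varepsilon^2\sqrt{\nu g_\beta}+\varepsilon^4\big).$$
*In particular, $\nu g_\beta\le2\nu_ng_\beta+C\varepsilon^4$.*

*Proof.* Put $r=3K$, $T=rL$ and $t=3HL$, so that $Tt/n\le C\varepsilon^4$.

Fix $\beta$ in the ball. By (5), $P_Ae^{g_\beta/r}\le4$, and hence
$$P_Ae^{(g_\beta-T)^+/r}\le1+4e^{-L}\le1+4H/n.$$
It follows that $\nu(g_\beta-T)^+\le4rH/n$. By exponential Markov, $\nu_n(g_\beta-T)^+\le r(4H+t)/n$ with probability at least $1-e^{-t}$. Both bounds are at most $C\varepsilon^4$. Bernstein's inequality applies to $g_\beta\wedge T$, whose square is at most $Tg_\beta$. Together these give the claim for this $\beta$ with probability at least $1-3e^{-t}$.

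Almost surely, the sampled features in $A$ are orthogonal to the null space of $\|\cdot\|_A$, so we may work modulo that space. The ball has an $\varepsilon^4$-net of size at most $(3r/\varepsilon^4)^p\le e^{2pL}$. A union bound gives the claim on the net.

If $\|u\|_A\le1$, then (5) gives $\nu|x'u|\le2$ and $\Pr(\nu_n|x'u|>3)\le e^{-n}$. A $1/2$-net of the unit ball, of size at most $5^p$, then shows that $\nu_n|x'u|\le6\|u\|_A$ for all $u$, outside a negligible event. Thus moving $\beta$ to its nearest net point changes both $\nu g_\beta$ and $\nu_ng_\beta$ by at most $C\varepsilon^4$. ∎

**Proposition 2 (Sharp Bound for a Fixed Region).** *For each admissible $A$ there are functions $Y_+,Y_-\ge-\tau$ of the sample such that:*

*(i) outside a negligible event, $\|\hat\beta\|_A\le K$ and $\hat O\le2\tau$ imply $\pm\Gamma\le Y_\pm+C\varepsilon^3$;*

*(ii) $\ln\mathbb Ee^{sY_\pm}\le s(\mu+C\varepsilon^3)+s^2/(8n)$ for $s\ge0$;*

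*(iii) $\Pr\{Y_\pm>\mu+(b\vee h)\sqrt{2\kappa t/n}+C\varepsilon^3\}\le e^{-t}$ for $0\le t\le HL$.*

*Proof.* Set $Y_\pm=0$ if $m<n/2$. Otherwise we work under the conditioning above.

**Step 1: localization.** Let $\mathbf e_1$ be the intercept direction, and put
$$\mathcal C=\{\beta+t\mathbf e_1:\|\beta\|_A\le K,\ t\in\mathbb R\},\qquad v=\inf_{\beta\in\mathcal C}Q\ell_\beta.$$
The set $\mathcal C$ is convex and contains every constant rule. We can therefore choose $\beta^*=\beta+t\mathbf e_1\in\mathcal C$ with $Q\ell_{\beta^*}\le\min\{\kappa,v+\varepsilon^2\}$.

Since $\rho\ge\kappa|\cdot|$, we have $Q|x'\beta^*|\le3/2$, so $P_A|x'\beta^*|\le3$. By (5), $|t|\le3+K\ln3$. Hence $\|\beta^*\|_A\le K+|t|/\ln2\le3K$.

Suppose $\|\hat\beta\|_A\le K$ and $\hat O\le2\tau$. Lemma 3, applied to $\ell$ and to $w$, gives outside a negligible event
$$Q\ell_{\hat\beta}\le P_n\ell_{\hat\beta}+C\varepsilon^2\le P_n\ell_{\beta^*}+C\varepsilon^2\le v+C\varepsilon^2,\qquad \nu w_{\hat\beta}\le C\varepsilon^2.$$
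So for a universal constant $C_0$, the vector $\hat\beta$ lies in the conditionally fixed set
$$\mathcal N=\{\beta:\|\beta\|_A\le K,\ Q\ell_\beta\le v+C_0\varepsilon^2,\ \nu w_\beta\le C_0\varepsilon^2\}.$$
If $\mathcal N$ is empty, take $Y_\pm=0$. Otherwise define
$$Z_\pm=\sup_{\beta\in\mathcal N}\pm(\nu-\nu_n)\bar\ell_\beta,\qquad Y_\pm=\max\{Z_\pm,-\tau\}.$$

For every $\beta$,
$$(P-Q)\bar\ell_\beta=(P-P_n)(\bar\ell_\beta1_{A^c})-(P_A\bar\ell_\beta)\,(P-P_n)1_{A^c}.$$
By Lemma 1, applied without conditioning, this is at most $C\varepsilon^3$ in absolute value outside a negligible event. Since $\Gamma=(P-Q)\bar\ell_{\hat\beta}+(\nu-\nu_n)\bar\ell_{\hat\beta}$, part (i) follows.

On $\mathcal N$ we have
$$\nu\bar\ell_\beta\le\kappa+C_0\varepsilon^2\le2\kappa.\tag{6}$$
Thus (4), applied to $P_A$, shows that $Y_\pm=Z_\pm$ outside a conditionally negligible event.

**Step 2: linearization.** This step uses the dual variables of quantile regression (Koenker 2005) and a decomposition in the manner of Knight (1998).

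We have $\rho(t)=\max_{-h\le s\le b}st$. The set $\{\psi\in L^2(Q):-h\le\psi\le b\}$ is convex and weakly compact. The map $(\psi,\beta)\mapsto Q[\psi(d-x'\beta)]$ is affine and continuous in each argument. The minimax theorem (Sion 1958) therefore gives a function $\psi$ with values in $[-h,b]$ such that
$$Q[\psi(d-x'\beta)]\ge v\quad\text{for all }\beta\in\mathcal C.$$
Letting the intercept tend to $\pm\infty$ shows that $Q\psi=0$. Integrating $(b-\psi)(\psi+h)\ge0$ then gives
$$\nu\psi^2\le Q\psi^2\le\kappa.\tag{7}$$

Put $F_\beta=\ell_\beta-\psi(d-x'\beta)\ge0$. This function satisfies the hypotheses of Lemma 3, and $\nu F_\beta\le QF_\beta\le C_0\varepsilon^2$ on $\mathcal N$. Moreover,
$$F_\beta=[\bar\ell_\beta-\psi(d-c_\beta)]+w_\beta+\psi o_\beta\ge\psi o_\beta,\qquad w_\beta\ge-\psi o_\beta.$$
Hence $\nu|\psi o_\beta|\le C\varepsilon^2$ on $\mathcal N$. For $y>2KL$ we have $y^2\le CK^2e^{-L}e^{y/K}$. Splitting at $|x'\beta|=2KL$ and using (5), we obtain
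$$\nu(\psi o_\beta)^2\le CKL\varepsilon^2+CK^2e^{-L}\le CL^2\varepsilon\qquad(\beta\in\mathcal N).\tag{8}$$

Define
$$u=\psi x,\qquad \Sigma=\nu(uu'),\qquad \lambda=u'\Sigma^\dagger u,\qquad U=\{\lambda\le p/\varepsilon\},\qquad G=(\nu_n-\nu)(u1_U).$$
Since $\nu\lambda=\operatorname{rank}\Sigma\le p$, we have $\nu(U^c)\le\varepsilon$. Now write
$$\bar\ell_\beta=(\psi d-u'\beta)1_U+F_\beta1_U-w_\beta1_U+\bar\ell_\beta1_{U^c}.$$
Apply Lemma 3 to the second and third terms, and Lemma 1, under $P_A$, to the fourth. Uniformly on $\mathcal N$, each of the three deviations is at most $C\varepsilon^3$. So outside a conditionally negligible event,
$$Y_\pm\le\pm(\nu-\nu_n)(\psi d1_U)+\sup_{\beta\in\mathcal N}|G'\beta|+C\varepsilon^3.$$
The first term on the right has mean zero. It and $Y_\pm$ are bounded by one in absolute value, so the exceptional event contributes at most $C\varepsilon^5$. Therefore
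$$\mathbb EY_\pm\le\mathbb E\sup_{\beta\in\mathcal N}|G'\beta|+C\varepsilon^3.\tag{9}$$

**Step 3: the constant.** Let $W(z)=u(z)'\Sigma^\dagger G$. Almost surely $G$ lies in the range of $\Sigma$, so
$$G'\beta=\nu[W\,u'\beta]=\nu[W\psi c_\beta]+\nu[W\psi o_\beta].$$
Using $|c_\beta|\le1/2$ and (8),
$$\sup_{\beta\in\mathcal N}|G'\beta|\le\tfrac12\,\nu|W\psi|+CL\sqrt{\varepsilon\,\nu W^2}.\tag{10}$$

For fixed $z$, the variable $W(z)$ is a sum of $m$ independent centered terms. Its variance is at most $\lambda(z)/n$. By Cauchy–Schwarz and the definition of $U$, each term is at most $(2/n)\sqrt{\lambda(z)p/\varepsilon}$ in absolute value.

The variance bound gives $\mathbb E\nu W^2\le p/n\le\varepsilon^5/L^3$. Thus the last term of (10) has mean at most $C\varepsilon^3$. For the first term, (2) gives
$$\mathbb E|W(z)|\le\sqrt{\lambda(z)/n}\,\big(\sqrt{2/\pi}+C\varepsilon^2\big).$$
By (7) and Cauchy–Schwarz, $\nu(|\psi|\sqrt\lambda)\le\sqrt{\kappa p}$. Combining these bounds with (9) and (10),
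$$\mathbb EY_\pm\le\frac12\sqrt{\frac2\pi}\sqrt{\frac{\kappa p}n}+C\varepsilon^3=\mu+C\varepsilon^3.\tag{11}$$

**Step 4: concentration.** Replacing one observation in $I$ changes $Y_\pm$ by at most $1/n$. The bounded differences inequality and (11) give (ii).

For $\beta\in\mathcal N$, put $y=\nu\bar\ell_\beta\le P_A\bar\ell_\beta$. Since $0\le\bar\ell_\beta\le b\vee h$,
$$\frac mn\operatorname{Var}_{P_A}(\bar\ell_\beta)\le y\big((b\vee h)-y\big)\le\kappa(b\vee h)^2+C_0\varepsilon^2.$$
The last step uses (6), $\kappa\le(b\vee h)/2$ and $(b\vee h)-\kappa=(b\vee h)^2$.

Apply (3) to $nZ_\pm$, using $0\le\mathbb EZ_\pm\le\mu+C\varepsilon^3\le\varepsilon^2$ and $t/n\le\varepsilon^5$. This gives (iii) for $Z_\pm$, and hence for $Y_\pm$ because the threshold is positive. Both (ii) and (iii) are preserved when we average over the conditioning. ∎

### A.4. The Upper Bounds

*Proof of Theorems 1 and 2.* Outside a negligible event, (4) gives $|\Gamma|\le\tau$.

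Suppose in addition that $\hat O\le2\tau$. Since $w_\beta\ge\kappa/2$ wherever $|x'\beta|>1$, we have $P_n(|x'\hat\beta|>1)\le\varepsilon^2/4$. Lemma 1 then gives
$$P(|x'\hat\beta|>1)\le\varepsilon^2.\tag{12}$$

Let $\tilde\beta=\hat\beta$ if (12) holds, and $\tilde\beta=0$ otherwise. Given the sample, draw $A$ from the law in Lemma 2, conditioned on $A$ being admissible and $\|\tilde\beta\|_A\le K$.

Relative to independent draws of the sample and the unconditioned set, this joint law has density at most $e^\iota1(A\text{ admissible})$. So any bound on a probability or a nonnegative expectation that holds for each fixed admissible $A$ remains valid after multiplication by $e^\iota$. This is the max-information argument of Dwork et al. (2015). Note that
$$\iota\le HL/2,\qquad\sqrt{\iota/n}\le C\varepsilon^3.$$

By Proposition 2(i), one of the following holds outside an event of probability at most $Ce^{-HL/2}\le\min\{\delta/2,C\varepsilon^5\}$:

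1. $\hat O>2\tau$ and $|\Gamma|\le\tau$;
2. $\pm\Gamma\le Y_\pm+C\varepsilon^3$ for both signs.

In case 1, $|\Gamma|\le\hat O$. For case 2, apply Proposition 2(iii) with $t=\iota+\ln(4/\delta)\le HL$. Except with probability $\delta/2$, both $Y_+$ and $Y_-$ are at most
$$\mu+(b\vee h)\sqrt{2\kappa\ln(4/\delta)/n}+C\varepsilon^3.$$
Undoing the scaling proves the first assertion of Theorem 1. The second follows from $\hat R(\hat q)=\hat R([\hat q])+\hat O$.

For Theorem 2, take $\delta=1/2$, so that $\varepsilon^3\le C\omega_n(p)$. The optimism is $\mathbb E(\Gamma-\hat O)$. Since $Y_+\ge-\tau$, both cases give $\Gamma-\hat O\le Y_++C\varepsilon^3$. On the exceptional event, $\Gamma-\hat O\le1$. By Jensen's inequality and Proposition 2(ii), under the joint law,
$$\mathbb EY_+\le\mu+C\varepsilon^3+\inf_{s>0}\Big(\frac\iota s+\frac s{8n}\Big)\le\mu+C\varepsilon^3.$$
This bounds the optimism. Finally, $\mathbb E\hat R(\hat q)\le\mathbb E\hat R(q)=R_{true}(q)$ for every $q\in\mathcal Q$, so the regret is at most the optimism. ∎

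### A.5. The Lower Bounds

We keep $b+h=1$ and $\bar D=1$, and return to uncentered demand. For $d\in\{0,1\}$ and $q\in\mathbb R$,
$$\rho(d-q)=bd-(d-h)q+(1-d)(-q)^++d(q-1)^+.\tag{13}$$

*Proof of Theorem 3.* Theorem 2 supplies the upper bounds in (a) and (b).

**Part (a).** Let $x$ encode one of $p$ equally likely groups, using an intercept and $p-1$ indicators. Let $D$ be an independent Bernoulli$(h)$ variable. By (13), every rule with values in $[0,1]$ has true cost $\kappa$.

The algorithm optimizes each observed group separately and orders within $[0,1]$ there, so $\hat O=0$. Let $T_j$ be the sum of $d_i-h$ over group $j$. Then
$$n\hat R(\hat q)=b\sum_id_i-\sum_jT_j^+.$$
Each $T_j$ is a sum of $n$ independent, centered, bounded terms, and has variance $n\kappa/p$. By (2),
$$\mathbb E\Gamma=\frac p{2n}\mathbb E|T_1|=\mu+O(p/n).$$
This proves (a).

**The two coefficients.** In this example $\Gamma$ has bounded differences $1/n$. Hence $\Gamma/\mu\to1$ in probability when $1\ll p\ll n$. Taking $\delta$ fixed shows that $1/\sqrt{2\pi}$ cannot be reduced.

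Now take $p=1$, and let $\bar d$ be the sample mean. Comparing $\hat q$ with the orders $0$ and $1$ gives
$$\Gamma\ge\max\{b(h-\bar d),\ h(\bar d-h)\}.$$
By the central limit theorem, the $(1-\delta)$ quantile of $\sqrt n\,\Gamma$ is asymptotically at least $(b\vee h)\sqrt\kappa\,\Phi^{-1}(1-\delta)$. Since $\Phi^{-1}(1-\delta)\sim\sqrt{2\ln(4/\delta)}$ as $\delta\to0$, the second coefficient cannot be reduced either.

**Part (b).** Fix $\eta\in(0,1)$ and put $\gamma=2(1-\eta)\mu$. Let $x$ be uniform on the points $(1,\pm\mathbf e_j)$, where $\mathbf e_1,\dots,\mathbf e_{p-1}$ are the unit vectors of $\mathbb R^{p-1}$. Let $D$ be an independent Bernoulli$(h-\gamma)$ variable. The optimal order is zero, and an order $q\in[0,1]$ has excess cost $\gamma q$.

A linear rule orders $q_0\pm u_j$ in the two cells of pair $j$. Let $T_j^{\oplus}$ and $T_j^{\ominus}$ be the sums of $d_i-h$ over these cells. Put $\Delta_j=T_j^{\oplus}-T_j^{\ominus}$, and let $n_j$ be the number of observations in the pair. Let $g_j(q_0)$ be the pair's total cost, minimized over $u_j$. This function is convex and $n_j$-Lipschitz.

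Call pair $j$ *regular* if each of its cells contains more than $|\Delta_j|$ demands of each value. By (13), it is then optimal to keep both orders in $[0,1]$ whenever $q_0\in[0,1]$. On that interval,
$$g_j(q_0)=\text{const}-(T_j^{\oplus}+T_j^{\ominus})q_0-|\Delta_j|\min\{q_0,1-q_0\}.$$

By Bernstein's inequality, a pair is irregular with probability at most $Ce^{-cn/p}$, where $c>0$ depends on $b,h$. By Cauchy–Schwarz, the expected number of observations in irregular pairs is at most $Cne^{-cn/(2p)}=o(n\mu)$. Therefore the slope of $\sum_jg_j$ is, uniformly,
$$-\sum_i(d_i-h)\mp\sum_j|\Delta_j|+o_P(n\mu),$$
with the minus sign on $(0,1/2)$ and the plus sign on $(1/2,1)$.

The first term is $n\gamma+O_P(\sqrt n)$. Each $\Delta_j$ is centered with variance $(1+o(1))n\kappa/p$. By (2) and bounded differences,
$$\sum_j|\Delta_j|=(2+o(1))n\mu+O_P(\sqrt n).$$
Since $p\to\infty$, we have $\sqrt n=o(n\mu)$. With probability tending to one, the slope is thus negative on $(0,1/2)$ and positive on $(1/2,1)$. By convexity, every minimizer then has $q_0=1/2$.

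The truncations of $1/2+u_j$ and $1/2-u_j$ sum to one. So the excess cost on this event is $\gamma/2=(1-\eta)\mu$. The excess cost is always nonnegative, and $\eta$ is arbitrary, which proves (b). ∎

*Proof of Proposition 1.* Use $p$ equally likely groups. In group $j$, let demand be Bernoulli$(h+\sigma_j\gamma)$, where the $\sigma_j$ are independent uniform signs and $\gamma=z\sqrt{\kappa p/n}$.

We may assume that orders lie in $[0,1]$. By (13), ordering $q_j$ in group $j$ has excess cost $\gamma|q_j-1(\sigma_j=1)|$. Its mean is at least $\gamma$ times the Bayes error for testing $\sigma_j$.

Only the $(1+o_P(1))n/p$ observations in group $j$ are informative about $\sigma_j$. Their log-likelihood ratio is asymptotically normal with mean $\pm2z^2$ and variance $4z^2$. The Bayes error therefore tends to $\Phi(-z)$. Average over the groups and maximize over $z$. ∎

## Appendix B: Failure Mechanisms of Stability and of Untruncated Orders

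### B.1. Uniform Stability

Proposition 2 of Rudin and Vahn (2015) asserts that deleting one observation changes the cost of (NV-ML1) by $O(p/n)$, uniformly. This fails without further assumptions, and our proofs do not use it.

Take $p=1$, $b=h=1$, and a sample with $k$ demands equal to $0$ and $k$ equal to $\bar D$. Appending a demand $0$ forces the order $0$. Appending a demand $\bar D$ forces the order $\bar D$. However ties are broken, one of the two corresponding deletions changes the cost at demand zero by at least $\bar D/2$, for every $k$.

### B.2. Untruncated Orders

Take $p=2$ and $\eta\in(0,1)$. Give probability $(1-1/n)/2$ to each of the feature-demand pairs $((1,0),0)$ and $((1,\eta),\bar D)$, and probability $1/n$ to $((1,1),0)$.

With probability tending to $1/e$, the sample contains the first two points and not the third. Then $\hat R(\hat q)=0$, while $R_{true}(\hat q)=h\bar D/(n\eta)$. Since $\eta$ is arbitrary, the untruncated rule has no distribution-free generalization bound, even for bounded features.

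## References

Ban, G.-Y., C. Rudin. 2019. The big data newsvendor: Practical insights from machine learning. *Operations Research* **67**(1) 90–108.

Besbes, O., W. Ma, O. Mouchtaki. 2023. From contextual data to newsvendor decisions: On the actual performance of data-driven algorithms. arXiv:2302.08424.

Besbes, O., O. Mouchtaki. 2023. How big should your data really be? Data-driven newsvendor: Learning one sample at a time. *Management Science* **69**(10) 5848–5865.

Boucheron, S., O. Bousquet, G. Lugosi. 2005. Theory of classification: A survey of some recent advances. *ESAIM: Probability and Statistics* **9** 323–375.

Bousquet, O. 2002. A Bennett concentration inequality and its application to suprema of empirical processes. *Comptes Rendus Mathématique* **334**(6) 495–500.

Chen, Z., W. Ma. 2024. Survey of data-driven newsvendor: Unified analysis and spectrum of achievable regrets. arXiv:2409.03505.

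Cohen, M. B., Y. T. Lee, C. Musco, C. Musco, R. Peng, A. Sidford. 2015. Uniform sampling for matrix approximation. *Innovations in Theoretical Computer Science*.

Dwork, C., V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. 2015. Generalization in adaptive data analysis and holdout reuse. *Advances in Neural Information Processing Systems* **28**.

Goldstein, L. 2010. Bounds on the constant in the mean central limit theorem. *Annals of Probability* **38**(4) 1672–1689.

Hanneke, S., K. G. Larsen, N. Zhivotovskiy. 2024. Revisiting agnostic PAC learning. arXiv:2407.19777.

Knight, K. 1998. Limiting distributions for $L_1$ regression estimators under general conditions. *Annals of Statistics* **26**(2) 755–770.

Koenker, R. 2005. *Quantile Regression*. Cambridge University Press.

Kontorovich, A., I. Pinelis. 2019. Exact lower bounds for the agnostic probably-approximately-correct (PAC) machine learning model. *Annals of Statistics* **47**(5) 2822–2854.

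Ledoux, M., M. Talagrand. 1991. *Probability in Banach Spaces*. Springer.

Levi, R., R. O. Roundy, D. B. Shmoys. 2007. Provably near-optimal sampling-based policies for stochastic inventory control models. *Mathematics of Operations Research* **32**(4) 821–839.

Li, Y., P. M. Long, A. Srinivasan. 2001. Improved bounds on the sample complexity of learning. *Journal of Computer and System Sciences* **62**(3) 516–527.

Mathiasen, M. E., J. Qian, N. Zhivotovskiy. 2026. An optimal agnostic PAC algorithm. arXiv:2608.06363.

Rudin, C., G.-Y. Vahn. 2015. The big data newsvendor: Practical insights from machine learning. Working paper, February 1.

Sion, M. 1958. On general minimax theorems. *Pacific Journal of Mathematics* **8**(1) 171–176.

Xie, Y., W. Ma, L. Xin. 2024. VC theory for inventory policies. arXiv:2404.11509.

Yuan, Z., J. Wang. 2026. Variable selection for feature-based newsvendor. arXiv:2609.01544.

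Zhao, T., W.-X. Zhou, L. Wang. 2024. Private optimal inventory policy learning for feature-based newsvendor with unknown demand. arXiv:2404.15466.
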